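# WHEN THE EXPONENTIAL PENALTY GIVES ADMISSIBLE APPROXIMATIONS IN ELASTIC-PLASTIC TORSION

Claude

*Autonomous unpublished manuscript*

**1.** Let $Q\subset R^n$, $n\ge 2$, be a bounded domain. We study the minimization of

$$J(u)=\int_Q(|\nabla u|^2-2fu)\,dx\quad\text{on}\quad K=\{u\in H^1_0(Q):|\nabla u|\le1\}.$$

Kaplan [1] removes the constraint by adding the penalty

$$\Phi_A(u)=\int_Q e^{A(|\nabla u|^2-1)}dx,\qquad A\to\infty .$$

He asserts that on a Ritz space it meets the hypotheses of his Theorem 2. The approximations would then be admissible for large $A$, which is what makes two-sided bounds for the optimal value possible.

This assertion fails. Take the unit disc, a constant load $f\ge6$ and the single coordinate function $\xi=(1-|x|^2)/2$. Then $\Phi_A(\xi)<\pi/A$, and the derivative of $(J+\Phi_A)(a\xi)$ at $a=1$ is less than $3\pi-\pi f/2\le0$. So for every $A$ the minimizer has $a>1$ and lies outside $K$.

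It is natural to ask whether the penalty itself, without discretization, gives admissible approximations. Let $u_A$ minimize $J+\Phi_A$ on $H_0^1(Q)$. For $0<\alpha\le1$ and $q\le\infty$ put

$$\beta=\frac{n-1}{2}\Big(\frac1\alpha+\frac1q-1\Big).$$

**Theorem 1.** *Let $n<q\le\infty$.*

*1° Let $\partial Q\in C^{1,\alpha}$, or let $Q$ be convex and $\alpha=1$. If $f\in L_q(Q)$ and $\beta<1$, that is,*

$$\frac1\alpha+\frac1q<\frac{n+1}{n-1},$$

*then $\|\nabla u_A\|_\infty<1$ for all large $A$.*

*2° If $\beta>1$, or if $\beta=1$ and $q=\infty$, there are a domain of class $C^{1,\alpha}$ and a load $f\in L_q$ such that $\|\nabla u_A\|_\infty>1$ for all large $A$. For $q=\infty$ the load is constant.*

Thus the approximations are eventually admissible for all bounded loads in all $C^{1,\alpha}$ domains if and only if $\alpha>(n-1)/(n+1)$. In the plane the threshold is $1/3$.

The approximate Lagrange multiplier is $\lambda_A=Ae^{A(|\nabla u_A|^2-1)}$, and $u_A\in K$ means $\lambda_A\le A$. We determine how fast $\lambda_A$ can grow. The same proof applies to the solution $u_p\in W_0^{1,p}(Q)$ of $-\operatorname{div}(|\nabla u|^{p-2}\nabla u)=f$.

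**Theorem 2.** *Let $Q$ be as in Theorem 1, 1°, and let $n<q\le\infty$, $f\in L_q(Q)$, $\beta>0$. Then*

$$\|\lambda_A\|_\infty\le CA^\beta(1+\|f\|_q)\quad(A\ge A_0),\qquad \|\nabla u_p\|_\infty^{p-1}\le Cp^\beta\|f\|_q\quad(p\ge p_0).$$

*Here $C$ and $p_0$ depend on $n,q,\alpha,Q$, and $A_0$ depends also on $\|f\|_q$. For $n\ge3$ both bounds hold with $q=n$ if $\|f\|_q$ is replaced by the Lorentz norm $\|f\|_{n,1}$.*

**Theorem 3.** *1° For $0<\alpha<1$ there is a domain of class $C^{1,\alpha}$ with the following properties. For $q=\infty$ and every constant load $f\ge4n$,*

$$\|\lambda_A\|_\infty\ge cfA^\beta,\qquad \|\nabla u_p\|_\infty^{p-1}\ge cfp^\beta$$

*for large $A$ and $p$, with $c>0$ independent of $f$. For $n<q<\infty$ there is one $f\in L_q$ for which, for large $A$ and $p$, these norms are at least $cA^\beta(\log A)^{-2\beta-1}$ and $cp^\beta(\log p)^{-2\beta-1}$.*

*2° In any bounded domain, for each large $p$ there is a bounded load $f\neq0$ such that $\|\nabla u_p\|_\infty^{p-1}\ge cp^{(n-1)/(2q)}\|f\|_q$ for $n<q<\infty$, and $\|\nabla u_p\|_\infty^{p-1}\ge cp^{(n-1)/(2n)}\|f\|_{n,1}$.*

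For a constant load in a smooth plane domain, boundedness of the limiting multiplier goes back to Brezis [2]. De Pascale, Evans and Pratelli [3] used an exponential approximation to bound transport densities in $L_q$, $q<\infty$. Dweik and Santambrogio [4] bounded the limiting density, including $q=\infty$, under an exterior ball condition. Theorems 2 and 3 concern unbounded loads, or boundaries without exterior balls, where the approximate multipliers can be unbounded as $A\to\infty$.

The estimate $\|\nabla u_p\|_\infty^{p-1}\le C_p\|f\|_{n,1}$, $n\ge3$, is due to Cianchi and Maz'ya [5]. The best explicit dependence on $p$ known to me is Ercole's [6]. He obtains $C_p=O(p^{5/2})$ for convex domains, and $C_p=O(p^{5/2+n/\alpha})$ for boundaries of class $W^2L^{\theta,1}\subset C^{1,\alpha}$, where $\alpha=1-(n-1)/\theta>0$. Theorem 2 improves both exponents. With Theorem 3 it shows that in convex and $C^{1,1}$ domains the best constant has exact order $p^{(n-1)/(2n)}$. For a constant load and a $C^2$ boundary, gradient bounds as $p\to\infty$ are also given in [7].

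The proofs use the level-set method of Talenti [8] and an integration by parts of the kind used in [3, 5]. They are combined with an anisotropic inequality along the lines of flux and with two iterations of barriers.

**2.** Both problems have the form

$$-\operatorname{div}V(\nabla u)=f\ \text{ in }Q,\qquad u|_{\partial Q}=0,\qquad V(\xi)=h(|\xi|)\,\xi/|\xi|.\tag1$$

For the $p$-Laplacian, $h(\tau)=\tau^{p-1}$. For the penalty put $p=2A$, $\lambda(\tau)=Ae^{A(\tau^2-1)}$ and $h(\tau)=\tau(1+\lambda(\tau))$ for $\tau\le2$. Continue $h$ beyond $2$ by the power function that makes it $C^1$. A solution with $|\nabla u|<2$ satisfies the Euler equation of the convex functional $J+\Phi_A$, so it equals $u_A$.

Throughout, $p$ is large. With $P(\tau)=\tau h'(\tau)/h(\tau)$ and $\xi=\tau\nu$, $|\nu|=1$, we have

$$DV(\xi)=\frac{h(\tau)}\tau\big(I+(P(\tau)-1)\,\nu\otimes\nu\big).\tag2$$

In both cases $h'$ is nondecreasing, $P\ge1$, and

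$$p/5\le P\le5p\quad\text{wherever }h\ge4.\tag3$$

Indeed, for the penalty and $\tau\le2$ we have $P=1+p\tau^2\lambda/(1+\lambda)$, and $h\ge4$ implies $\lambda\ge1$ and $\tau^2\ge1/2$. Consequently

$$\gamma^{1/(5p)}\le h^{-1}(\gamma\sigma)/h^{-1}(\sigma)\le\gamma^{5/p}\qquad(\sigma\ge4,\ \gamma\ge1).\tag4$$

Also $h^{-1}(\sigma)=1+O(p^{-1}\log p)$ for $4\le\sigma\le p^{O(1)}$.

Until the proof of Theorem 2 we assume that $\operatorname{diam}Q<1$, $\partial Q\in C^{1,\alpha}$, and $f$ is bounded and nonzero. Lieberman's theorem [9, Theorem 1] gives $C^1(\bar Q)$ regularity for bounded solutions of equations with power growth, bounded load and zero boundary values in such domains. Hence $u\in C^1(\bar Q)$. Difference quotients give $u\in W^{2,2}_{loc}$ on $\{\nabla u\ne0\}$.

Choose $L\ge1$ so that, with $e$ the inner unit normal at $x_0$,

$$(y-x_0)\cdot e\ge-L|y-x_0|^{1+\alpha}\qquad(x_0\in\partial Q,\ y\in Q).\tag5$$

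The constants below, and the lower bound on $p$, depend only on $n,\alpha,L$.

Let $f^*$ be the decreasing rearrangement of $|f|$, and set

$$\bar f(\mu)=\Big(\frac1\mu\int_0^\mu f^{*2}\Big)^{1/2},\quad \omega(\mu)=\min\{1,(p^{(n-1)/2}\mu)^{1/n}\},\quad N(f)=\int_0^1\omega\bar f\,\frac{d\mu}\mu .$$

The means of $|f|$ and $f^2$ over a set of measure $\mu$ are at most $\bar f(\mu)$ and $\bar f(\mu)^2$. Since $\bar f$ is nonincreasing, for $\mu\le1$

$$\omega(\mu)\bar f(\mu)\le C\int_{\mu/2}^\mu\omega\bar f\,\frac{dt}t\le CN(f).\tag6$$

From $\bar f(\mu)\le\mu^{-1/q}\|f\|_q$ we obtain

$$N(f)\le C_qp^{(n-1)/(2q)}\|f\|_q\quad(n<q<\infty),\qquad N(f)\le C\|f\|_\infty\log p.\tag7$$

For $n\ge3$ the first bound also holds with $q=n$ and the norm $\|f\|_{n,1}=\int f^*t^{1/n-1}dt$. This follows from $\bar f(\mu)\le\mu^{-1/2}\int_0^\mu f^*t^{-1/2}dt$ by Fubini's theorem.

**Lemma 1.** *Let $0<s\le1$, and let $\varphi\ge0$ in $W^{1,1}(R^n)$ vanish outside a set $E$ of measure $\mu$. Suppose that $\int\varphi\le sX$, $\int|\nabla\varphi|\le\sqrt p\,X$, and $\int_B\varphi\le\rho X$ for every ball $B$ of any radius $\rho$. Then $\int\varphi\le C\min\{s,\omega(\mu)\}X$.*

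*Proof.* Let $\varphi_\rho(x)$ be the mean of $\varphi$ over $B(x,\rho)$. Then

$$\int_E\varphi\le\|\varphi-\varphi_\rho\|_1+\mu\sup\varphi_\rho\le\rho\sqrt p\,X+C\mu\rho^{1-n}X.$$

Take $\rho^n=\mu/\sqrt p$. ∎

**Lemma 2.** *Let $\xi=\tau e$, $|e|=1$, $h(\tau)\ge8$, and $Z=(p|\zeta\cdot e|+\sqrt p\,|\zeta|)/\tau$. Then*

$$(V(\xi+\zeta)-V(\xi))\cdot\zeta\ge\frac cp\,\tau h(\tau)\min\{Z^2,Z\}.$$

*Proof.* First let $Z\le c_1=1/30$. Put $z=\zeta/\tau$ and $e_t=e+tz$, $0\le t\le1$. Then $||e_t|-1|\le3c_1/p$, so (3) gives $h(\tau|e_t|)\ge h(\tau)/2$. Since $z\cdot e_t=z\cdot e+t|z|^2$ and $p|z|^2\le c_1^2$,

$$p(z\cdot e)^2\le2p(z\cdot e_t)^2+|z|^2.$$

By (2) and (3),

$$DV(\tau e_t)\zeta\cdot\zeta\ge c\tau h(\tau)\big(p(z\cdot e)^2+|z|^2\big)\ge c\tau h(\tau)Z^2/(2p).$$

Integrate in $t$. If $Z>c_1$, apply this case to $c_1\zeta/Z$ and use that $V(\xi+t\zeta)\cdot\zeta$ increases with $t$. ∎

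**3.** We first bound the flux $h(|\nabla u|)$ on the boundary. Let the pair $F,\eta$ be either of

$$F=N(f),\quad \eta(s)=\frac1s\int_0^1\min\{s,\omega\}^2\bar f\,\frac{d\mu}\mu;\qquad\qquad F=\|f\|_\infty,\quad\eta(s)=s\|f\|_\infty .$$

Put $s_j=2^{-j}$. For both choices $\sum_{j\ge0}\eta(s_j)\le CF$, because $\sum_j s_j^{-1}\min\{s_j,\omega\}^2\le4\omega$. Let $\Lambda_0=C_0(1+F)$, with $C_0\ge8$ sufficiently large.

**Lemma 3.** *Let $R\ge0$, $0<s\le1$, $\sigma\ge\Lambda_0$, and suppose that $|x-a|>R$ on $Q$. Put*

$$w(r)=\int_R^rh^{-1}\Big(\sigma\Big(\frac{R+s}t\Big)^{n-1}\Big)dt,\qquad\tau_1=h^{-1}(\sigma).$$

*If $|u|\le w(R+s)$ at the points of $Q$ with $|x-a|=R+s$, then in $G=Q\cap B(a,R+s)$*

$$|u(x)|\le w(|x-a|)+C\,\frac{s\tau_1}{p\sigma}\,\eta(s).$$

*Proof.* It suffices to bound $u$ from above. The function $w(|x-a|)$ solves the homogeneous equation in $G$ and majorizes $u$ on $\partial G$. By (4),

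$$w(R+s)\le s\tau_1\int_0^1t^{-5(n-1)/p}dt\le(1+C/p)s\tau_1.\tag8$$

For the second choice of $F$, define $\tilde w$ in the same way as $w$, with $\sigma$ replaced by $\sigma+F(R+s-t)$. It is a supersolution and $\tilde w\ge w$, so $u\le\tilde w$. By (4), $\tilde w\le(1+sF/\sigma)^{5/p}w$, and (8) gives the claim.

For the first choice let $v=u-w$ in $G$. For $k,\delta>0$ put

$$\mu=\mu(k)=|\{v>k\}|,\quad D=\{k<v<k+\delta\},\quad\varphi=\min\{(v-k)_+,\delta\}.$$

The function $\varphi$ has compact support in $G$, and we extend it by zero. Put $Z=(p|\partial_rv|+\sqrt p\,|\nabla v|)/\tau_1$, where $r=|x-a|$. Test the difference of the equations with $\varphi$. Since $w'\ge\tau_1$, and $h$ and $h(\tau)/\tau$ are nondecreasing, Lemma 2 gives

$$\frac{c\sigma\tau_1}p\int_D\min\{Z^2,Z\}\le\delta\mu\bar f(\mu).$$

Integration outward along rays shows that the integral of $\varphi$ over any sphere centred at $a$ is at most $\int|\partial_r\varphi|$. Lemma 1 therefore applies with $X=2\tau_1p^{-1}\int_DZ$. For $0<\theta\le1$ we have $Z\le\theta+\theta^{-1}\min\{Z^2,Z\}$. With $\Omega=\min\{s,\omega(\mu)\}$ we obtain

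$$\delta\mu(k+\delta)\le\int\varphi\le C_1\Omega\Big[\frac{\tau_1\theta}p\big(\mu(k)-\mu(k+\delta)\big)+\frac{\delta\mu\bar f(\mu)}{\sigma\theta}\Big].$$

When $\mu>0$, choose $\theta=2C_1\Omega\bar f(\mu)/\sigma$. By (6), $\theta\le1$ if $C_0$ is large. Divide by $\delta$ and let $\delta\to0$. For almost every $k\in(0,\sup v)$ this gives

$$1\le C\frac{\tau_1}{p\sigma}\,\frac{\Omega^2\bar f(\mu)}\mu\,(-\mu'(k)).$$

Integration in $k$ completes the proof. ∎

**Lemma 4.** *Let $S=p^{-(1-\alpha)/(2\alpha)}$. Then $h(|\nabla u|)\le C(1+F)S^{1-n}$ on $\partial Q$.*

*Proof.* Let $M(s)$ be the maximum of $|u|$ over the points within distance $s$ of $\partial Q$. Let $s_m$ be the largest of the $s_j$ not exceeding $S/(2L)$. We compare with radial solutions centred on the boundary down to the scale $s_m$, and with solutions outside exterior balls below it.

Put $W_\Lambda(r)=\int_0^rh^{-1}(\Lambda t^{1-n})dt$. Suppose that $M(s_j)\le W_{\Lambda_j}(s_j)$ with $\Lambda_j\ge\Lambda_0$. Apply Lemma 3 with $R=0$, $s=s_j$, $\sigma=\Lambda_js_j^{1-n}$, at each $a\in\partial Q$. For $j=0$ no supposition is needed, since the outer sphere misses $Q$. As $W_{\Lambda_j}(s_{j+1})\ge s_{j+1}\tau_1$, we find

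$$M(s_{j+1})\le W_{\Lambda_j}(s_{j+1})\Big(1+\frac{C\eta(s_j)}{p\Lambda_0}\Big)\le W_{\Lambda_{j+1}}(s_{j+1}),\qquad\Lambda_{j+1}=\Lambda_je^{5C\eta(s_j)/\Lambda_0}.$$

The last inequality follows from (4). Hence $\Lambda_j\le C\Lambda_0$ for all $j$. By (8) and (4),

$$M(s_m)\le T_ms_m,\qquad h(T_m)=C\Lambda_0s_m^{1-n}.$$

For $j\ge m$ put $t_j=s_j/s_m$ and $b_j=s_mt_j^{1/(1+\alpha)}\ge s_j$. Given $x_0\in\partial Q$, let $a=x_0-b_je$. For $y\in Q$ and $\rho=|y-x_0|$, condition (5) gives

$$|y-a|^2\ge b_j^2+\rho^2-2Lb_j\rho^{1+\alpha}\ge b_j^2-b_j\varepsilon_j .$$

Here $\varepsilon_j=(2Lb_j)^{2/(1-\alpha)}/b_j$ if $\alpha<1$, and $\varepsilon_j=0$ if $\alpha=1$. The choice of $S$ gives

$$\varepsilon_j\le4L^2p^{-1}s_jt_j^\alpha<s_j/2.$$

So the open set $Q$ lies outside the closed ball with centre $a$ and radius $R_j=b_j-\varepsilon_j$, and $s_j/R_j\le2t_j^{\alpha/2}$.

Suppose that $M(s_j)\le T_js_j$ with $T_j\ge T_m$. Take $R=R_j$, $s=s_j$ and $\sigma=h(T_j)$ in Lemma 3. Then

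$$T_j\le w'\le T_j(1+Ct_j^{\alpha/2}/p).$$

Points of $Q$ on the outer sphere are within $s_j$ of $\partial Q$, so the hypothesis of the lemma holds. Points within $s_{j+1}$ of $x_0$ satisfy $|x-a|\le R_j+\varepsilon_j+s_{j+1}$. Therefore $M(s_{j+1})\le T_{j+1}s_{j+1}$, where

$$T_{j+1}=T_j\exp\Big[\frac Cp\Big(t_j^{\alpha/2}+\frac{\eta(s_j)}{\Lambda_0}\Big)\Big].$$

Thus $|\nabla u|\le\lim T_j\le T_me^{C/p}$ on $\partial Q$, and (3) finishes the proof. ∎

**4.** We now pass to the interior. Write $\tau=|\nabla u|$, $\sigma=h(\tau)$, and let $\tau^*,\sigma^*$ be their maxima on $\bar Q$.

**Lemma 5.** $\ \sigma^*\le2\max\{4,\max_{\partial Q}\sigma\}+CN(f)$.

*Proof.* We may assume that $\sigma^*/2>\max\{4,\max_{\partial Q}\sigma\}$. For $\sigma^*/2\le k<\sigma^*$ put $E=\{\sigma>k\}$, $\mu=|E|$ and $\varphi=(\sigma-k)_+$. The closure of $E$ lies in $Q$. Since $P\ge1$, we have $\tau\ge\tau^*/2$ on $E$.

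Put $\nu=\nabla u/\tau$, $\sigma_\nu=\nu\cdot\nabla\sigma$, $\Pi=I-\nu\otimes\nu$ and $B=\Pi D^2u\,\Pi/\tau$. Then

$$\operatorname{div}\nu=\operatorname{tr}B,\qquad\partial_i\nu_j\,\partial_j\nu_i=|B|^2,\qquad(\nu\cdot\nabla)\nu=\frac{\Pi\nabla\sigma}{P\sigma}.$$

The fields $V=\sigma\nu$ and $U=\varphi\nu$ are in $W^{1,2}$ near $\bar E$, and $U$ has compact support. Hence $\int\partial_iV_j\,\partial_jU_i=\int\operatorname{div}V\operatorname{div}U$, that is,

$$\int_E\Big(\sigma_\nu^2+\frac{\sigma+\varphi}{P\sigma}|\Pi\nabla\sigma|^2+\sigma\varphi|B|^2\Big)=-\int_Ef\,(\sigma_\nu+\varphi\operatorname{tr}B).$$

Young's inequality, $\varphi\le\sigma$ and (3) give

$$\int_E\big(\sigma_\nu^2+p^{-1}|\nabla\sigma|^2\big)\le C\int_Ef^2.$$

Equation (1) also gives $\operatorname{div}U=(k\sigma_\nu-f\varphi)/\sigma$ on $E$. With $X=C\mu\bar f(\mu)$, it follows that

$$\int|\operatorname{div}U|\le X/2,\qquad\int|\nabla\varphi|\le\sqrt p\,X.$$

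Extended by zero, $u$ is $\tau^*$-Lipschitz on $R^n$. Given a ball $B(x_0,\rho)$, let $\zeta$ be $u-u(x_0)$ truncated at the levels $\pm\rho\tau^*$. Then $U\cdot\nabla\zeta\ge0$ everywhere, and it equals $\varphi\tau$ in the ball. So

$$\frac{\tau^*}2\int_{B(x_0,\rho)}\varphi\le\int U\cdot\nabla\zeta=-\int\zeta\operatorname{div}U\le\frac{\rho\tau^*X}2 .$$

Lemma 1 with $s=1$ now yields $\int\varphi\le C_2\,\mu\,\omega(\mu)\bar f(\mu)$.

Define $k_0=\sigma^*/2$, $\mu_i=|\{\sigma>k_i\}|$ and $k_{i+1}=k_i+2C_2\omega(\mu_i)\bar f(\mu_i)$, stopping if $\mu_i=0$. Chebyshev's inequality gives $\mu_{i+1}\le\mu_i/2$, so $\sigma^*\le\sup k_i$. The intervals $(\mu_i/2,\mu_i)$ are disjoint. Hence (6) gives $\sup k_i\le\sigma^*/2+CN(f)$. ∎

*Proof of Theorem 2.* The substitution $u(Dx)/D$ reduces the problem to $\operatorname{diam}Q<1$. For bounded $f$, Lemmas 4 and 5 and the bounds for $N(f)$ give

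$$h(\|\nabla u\|_\infty)\le Cp^\beta(1+\|f\|_q),\tag9$$

and likewise for the Lorentz norm. For $q<\infty$ we use $F=N(f)$. For $q=\infty$ we use $F=\|f\|_\infty$ and $\log p\le Cp^\beta$.

A general load is approximated by its truncations. A convex domain is exhausted by smooth convex domains, which satisfy (5) with $L=1$. In each case the solutions converge weakly, and (9) passes to the limit.

For the $p$-Laplacian, homogeneity removes the term $1$ in (9). For the penalty, (9) implies $|\nabla u|<2$ when $A$ is large, so $u=u_A$. Finally, $\lambda(\tau)\le1+2h(\tau)$ for $\tau\le2$. ∎

**5.** We turn to the lower bounds. Let $\alpha<1$, write $x=(x',x_n)$, and put

$$\mathcal C=\{x_n\le-|x'|^{1+\alpha}/(1+\alpha)\}.$$

Let $Q$ be any bounded $C^{1,\alpha}$ domain with $Q\cap B(0,10)=B(0,10)\setminus\mathcal C$. Denote by $d(x)$ the distance to $\mathcal C$, and by $y(x)\in R^{n-1}$ the horizontal part of the nearest point of $\mathcal C$. For $s,Y\le1$ put

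$$G(s,Y)=\{0<d<s,\ |y|<Y\},\qquad R(Y)=3Y^{1-\alpha}/\alpha .$$

The boundary of $G(s,Y)$ consists of a bottom $d=0$, a top $d=s$ and a side $|y|=Y$.

The function $d$ is convex, and locally $C^{1,1}$ outside $\mathcal C$. Its gradient is $(|y|^{\alpha-1}y,1)(1+|y|^{2\alpha})^{-1/2}$. For $0<|y|\le1$ the principal curvatures of $\partial\mathcal C$ are at least $\alpha|y|^{\alpha-1}/3$. Therefore, in $G(s,Y)$,

$$\Delta d\ge\frac{n-1}{d+R(Y)}\ \text{ a.e.},\qquad d-x_n\ge\frac{d\,|y|^{2\alpha}}4,\qquad|x'|\le2Y^\alpha.\tag{10}$$

Let $u$ solve (1) with a load $f\ge f_0\ge4n$ in some $L_q$, $q>n$. By (9), $u$ is Lipschitz, and $u\ge0$. We say that $H(T,\delta,s,Y)$ holds if

$$u\ge T\big(d-\delta(d-x_n)\big)\quad\text{in }G(s,Y).$$

This remains true when $\delta$ increases or $Y$ decreases. On the axis $x'=0$ we have $d=x_n$, so it implies $\|\nabla u\|_\infty\ge T$.

At each point of the bottom of $G(1,1)$ there is an interior tangent ball of radius $2$. The radial solution in this ball with load $f_0$ has flux $f_0r/n$. Comparison gives

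$$H(T_0,0,1,1),\qquad T_0=h^{-1}(f_0/n).$$

We need two more properties of $h$. First, $P(\tau)\le p+4\sqrt p$ for $\tau\le1+p^{-1/2}$. Second, with an absolute constant $c$,

$$h(T')\ge c\,h(T)(T'/T)^p\quad\text{if }h(T)\ge4\text{ and }T\le T'=1+O(p^{-1}\log p).\tag{11}$$

For the penalty, (11) follows from $\lambda(T')/\lambda(T)\ge(T'/T)^{pT^2}$.

**Lemma 6.** *Suppose that $H(T,\delta,s,Y)$ holds with $T=1+O(p^{-1}\log p)$. Let $\varepsilon=R(Y)/s$ satisfy $p^{-O(1)}\le\varepsilon\le1$. Let $\delta<\delta'\le1/2$ and*

$$p(\delta'-\delta)Y^{2\alpha}\ge8n\log(2/\varepsilon).\tag{12}$$

*Then $H(T',\delta',s/2,Y)$ holds and $\|\nabla u\|_\infty\ge T''$, where $T',T''\ge T$ and*

$$\log\frac{T'}T=\frac{n-1}p\Big(\log2+O\big(\delta'+\sqrt\varepsilon+p^{-1/2}\big)\Big),\qquad\log\frac{T''}T=\frac{n-1}p\Big((1-\delta')\log\frac1\varepsilon+O(1)\Big).$$

*For large $p$ the constants in the last two formulas depend only on $n$.*

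*Proof.* Put $\kappa=(n-1)/(p+4\sqrt p)$ and $R=R(Y)$. Let $U(0)=0$ and $U(s)=s$, with $U'(t)$ proportional to $(t+R)^{-\kappa}$. With $\ell(t)=\log\frac{1+\varepsilon}{t+\varepsilon}$,

$$U'(st)=1+\kappa\Big(\ell(t)-\int_0^1\ell\Big)+O(p^{-2}\log^2p).\tag{13}$$

In particular $1\le U'(0)\le1+2\kappa\log(2/\varepsilon)$. Consider

$$w=T\big((1-\delta')U(d)+\delta'x_n\big).$$

We have $0<|\nabla w|\le1+p^{-1/2}$, so $P\kappa\le n-1$. Also $U''\le0$ and $D^2d\ge0$. By (2) and (10),

$$\operatorname{div}V(\nabla w)\ge\frac{h(|\nabla w|)}{|\nabla w|}\,T(1-\delta')\big(PU''+U'\Delta d\big)\ge0 .$$

This bound does not depend on the direction of $\nabla w$; a similar device underlies the superposition principle of Crandall and Zhang [10].

On the bottom, $w\le0$. On the top and the side,

$$w-T\big(d-\delta(d-x_n)\big)=T\big[(1-\delta')(U(d)-d)-(\delta'-\delta)(d-x_n)\big]\le0.$$

On the top this follows from $U(s)=s$, and on the side from $U(d)\le U'(0)d$, (10) and (12). Hence $u\ge w$ in $G(s,Y)$.

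Put $\Gamma=2U(s/2)/s\ge1$. By concavity, $U(d)\ge\Gamma d$ for $d\le s/2$. So we may take

$$T'=T\big((1-\delta')\Gamma+\delta'\big),\qquad T''=T\big((1-\delta')U'(0)+\delta'\big).$$

The asserted formulas follow from (13), since $0\le\int_0^1\ell\le1$ and $2\int_0^{1/2}\ell-\int_0^1\ell=\log2+O(\sqrt\varepsilon)$. ∎

*Proof of Theorem 3, 1°.* Let $f=f_0$ be constant. Let $m$ be the largest integer with $s_m\ge C_3S$, where $C_3$ is a large constant and $S$ is as in Lemma 4. For $0\le j\le m$ put

$$t_j=2^{j-m},\qquad\delta_j=\tfrac12t_j^{\alpha/2},\qquad R(Y_j)=s_jt_j^{1/2}=s_mt_j^{-1/2}.$$

The numbers $Y_j\le1$ decrease, and

$$p(\delta_{j+1}-\delta_j)Y_j^{2\alpha}\ge c\,C_3^{2\alpha/(1-\alpha)}\,t_j^{-\alpha/2}.$$

Thus (12) holds at every step, with $\varepsilon=t_j^{1/2}$, if $C_3=C_3(n,\alpha)$ is large. Lemma 6 gives $H(T_j,\delta_j,s_j,Y_j)$ by induction. Its errors have bounded sum, so

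$$\log\frac{T_m}{T_0}=\frac{n-1}p\big(m\log2+O(1)\big).$$

By (11), $h(\|\nabla u\|_\infty)\ge cfS^{1-n}=cfp^\beta$.

For $q<\infty$ take $f_0=4n$ and

$$f=4n+\frac{|x'|^{-(n-1)/q}}{\log(e+1/|x'|)}\in L_q(Q).$$

Put $\vartheta=C_4p^{-1/2}\log p$, $Y=\vartheta^{1/\alpha}$ and $\delta=1/\log p$. By (10), in $G(1,Y)$ we have

$$f\ge f_1=c\,\vartheta^{-(n-1)/q}/\log p.$$

Let $T_1=h^{-1}(f_1/2)$ and $T_2=h^{-1}(f_1/4)$. Define

$$\Psi(t)=\int_0^t\max\{\tfrac12,\,h^{-1}(f_1(\tfrac12-r)_+)\}\,dr,\qquad w=\Psi(d)-\delta T_2(d-x_n).$$

Since $\Psi'\ge\delta T_2$, we have $|\nabla w|\le\Psi'$ and $D^2w\ge\Psi''\,\nabla d\otimes\nabla d$. The largest eigenvalue of (2) is $h'$, which is nondecreasing. Hence

$$\operatorname{div}V(\nabla w)\ge h'(\Psi')\Psi''\ge-f_1.$$

On the bottom of $G(1,Y)$, $w\le0$. On the top, $w\le T_1/2+1/4\le T_0$. On the side,

$$w\le(T_1-\delta T_2\vartheta^2/4)\,d\le T_0d$$

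if $C_4$ is large, because $T_1-T_0=O(p^{-1}\log p)$. Thus $u\ge w$, and $H(T_2,\delta,1/4,Y)$ holds.

Apply Lemma 6 once, with $\delta'=2\delta$. Condition (12) holds for large $C_4$, and $\delta'\log(1/\varepsilon)=O(1)$. By (11),

$$h(\|\nabla u\|_\infty)\ge cf_1R(Y)^{1-n}\ge cp^\beta(\log p)^{-2\beta-1}.$$

For the penalty, $u=u_A$ when $A$ is large, and $\lambda\ge h/2-1$. This gives the bounds for $\lambda_A$. ∎

*Proof of Theorem 3, 2°.* After a similarity transformation, $0\in\partial Q$ and $Q\supset B(e_n,1)$. Let $f$ be the indicator of

$$E=\{|x'|<p^{-1/2},\ 1/32<x_n<1/16\}.$$

Put $I=\int_E|x|\,dx$, which has order $p^{-(n-1)/2}$, and

$$v=\big(\min\{x_n,\tfrac18-x_n\}-|x'|^2\big)_+\,e^{-16|x'|^2}\in W_0^{1,p}(Q).$$

Then $|\nabla v|^2\le(1+16|x'|^2)e^{-32|x'|^2}\le e^{-16|x'|^2}$, so $\int|\nabla v|^p\le CI$. Also $v\ge(1-C/p)|x|$ on $E$.

Let $T=\|\nabla u_p\|_\infty$. Since $u_p\le T|x|$, we have $\int|\nabla u_p|^p=\int fu_p\le TI$. Testing the equation with $v$ gives

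$$(1-C/p)I\le\int fv\le(TI)^{1-1/p}(CI)^{1/p}.$$

Hence $T^{p-1}\ge c$. It remains to note that $\|f\|_q=|E|^{1/q}$ and $\|f\|_{n,1}=n|E|^{1/n}$. ∎

**6.** *Proof of Theorem 1.* If $0<\beta<1$, Theorem 2 gives $\|\lambda_A\|_\infty<A$ for large $A$. If $\beta=0$, replace $q=\infty$ by a finite $q>n$. Under the assumptions of 2° we have $\alpha<1$, and Theorem 3 gives $\|\lambda_A\|_\infty>A$ for large $A$. When $\beta=1$, we choose the constant load so that $cf>1$. ∎

Under the assumptions of Theorem 1, 1°, two-sided bounds of the kind sought in [1] are available. The function $u_A$ minimizes $J(v)+\int\lambda_A(|\nabla v|^2-1)$, and it lies in $K$ for large $A$. Therefore

$$J(u_A)-\int_Q\lambda_A(1-|\nabla u_A|^2)\,dx\ \le\ \min_KJ\ \le\ J(u_A).$$

The gap is $O(A^{-1}\log A)$. Indeed, $\lambda_A\le1/A$ wherever $1-|\nabla u_A|^2\ge2A^{-1}\log A$. Moreover $\int\lambda_A$ is bounded, because $\int(1+\lambda_A)|\nabla u_A|^2=\int fu_A$.

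The case $\beta=1$ with $q<\infty$ remains open, because of the logarithmic factor in Theorem 3, 1°. The admissibility result concerns the penalized problem on the whole space. As the example in Section 1 shows, it does not carry over to a fixed Ritz space.
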